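\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\kerP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Calibrated Variance-Reduced Off-Policy TDC Learning:\\ Optimal Sample Complexity below the LSTD Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
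\maketitle

\begin{abstract}
Variance-reduced TDC (Ma, Zhou and Zou, 2020) solves off-policy evaluation with $d$ linear features to mean square error $\epsilon$ from $\calO(\epsilon^{-1}\log\epsilon^{-1})$ samples. The sharpest later analyses of TDC reach the asymptotic covariance $\Sigma_0$ of least-squares TD (LSTD). We go below this limit. We calibrate the batch pseudo-gradient with $k$ control variates derived from the known behavior policy, using one pass and $\calO(d+k)$ memory and time per sample. For both i.i.d.\ and Markovian samples the complexity is $(1+o(1))\tr(\Sigma_\psi)\epsilon^{-1}+\tilde\calO(\epsilon^{-1/2})$, where $\Sigma_\psi\preceq\Sigma_0$ on every instance. The gain can be arbitrarily large already for $k=d$. With a full set of controls the leading constant matches a local minimax lower bound over all estimators, and it is zero in deterministic environments. Finally, we show that a gain on all instances has to be paid for in memory: on a family with state space $\calS$, a streaming estimator with $q$ bits improves on $\tr\Sigma_0$ by a fraction of at most $\calO(q/|\calS|)$.
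\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the value function of a target policy when the data come from a different behavior policy. With linear function approximation, temporal-difference (TD) learning may diverge on this task \cite{baird}. TD with gradient correction (TDC) \cite{sutton} restores convergence at a cost per sample that is linear in the number $d$ of features. Ma, Zhou and Zou \cite{ma} combined TDC with SVRG \cite{svrg}. For Markovian samples, their algorithm VRTDC has mean square error $\calO(D^m+M^{-1}+\beta^2)$ after $m$ batches of size $M$, where $D<1$ and $\beta$ is a learning rate. This gives sample complexity $\calO(\epsilon^{-1}\log\epsilon^{-1})$, and they state the same complexity for i.i.d.\ samples.\footnote{We compare with the theorems in the main text of \cite{ma}. The order $\epsilon^{-3/5}\log\epsilon^{-1}$ that appears in its appendix is ruled out in general by Theorem~\ref{thm:lower}.}

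The order $\epsilon^{-1}$ is attainable \cite{kaledin}, so what remains is the instance-dependent factor in front of it. The best covariance in the literature on TDC is that of the averaged iterates \cite{kong,butyrin}. It equals the asymptotic covariance $\Sigma_0$ of LSTD, which solves the empirical equations exactly, and it is the optimal benchmark for general linear stochastic approximation \cite{mou}. SVRG alone does not lower this benchmark, since it leaves the error of the batch pseudo-gradient in place.

Part of that error, however, comes from the random choice of actions. The action probabilities are known, because the algorithm needs them to form importance ratios. We show how to remove this part with vector operations only, determine the smallest error that can remain, and quantify the memory that the removal requires.

\subsection{Our Contributions}

We work under the assumptions of \cite{ma} and propose \emph{calibrated VRTDC}. It takes any $k$-dimensional control variate $\psi$, uses no projection, reads each sample once, and stores $\calO(d+k)$ numbers. After $N$ i.i.d.\ or Markovian samples its output satisfies
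\begin{equation}\label{eq:headline}
\EE\|\hat\theta-\theta^*\|^2\le(1+o(1))\frac{\tr\Sigma_\psi}{N}+\tilde\calO(N^{-2}),\qquad \Sigma_\psi\preceq\Sigma_0
\end{equation}
(Theorems~\ref{thm:iid} and~\ref{thm:markov}). One admissible control has $k=d$ and uses only the features and the importance ratio. Under a mild non-degeneracy condition it is strictly better than LSTD for almost every reward function (Corollary~\ref{cor:strict}). Two examples show gains by the largest importance ratio and by a change of order from $\epsilon^{-1}$ to $\tilde\calO(\epsilon^{-1/2})$.

We then prove two lower bounds. With a full set of $\calO(|\calS||\calA|)$ controls, the constant in \eqref{eq:headline} is locally minimax among all estimators (Theorem~\ref{thm:lower}). This identifies the exact leading constant for the problem of \cite{ma} in both sampling models. Moreover, calibrating a fraction of the states of a Markovian problem closes, on average, the same fraction of the gap between LSTD and the optimum (Corollary~\ref{cor:tradeoff}). In the worst case no streaming estimator has a gain that grows faster than linearly in its memory (Theorem~\ref{thm:memory}).

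The usual control variate estimator needs a $d\times k$ cross-covariance matrix and the inverse of a $k\times k$ matrix. We form neither. We first observe the batch mean of the controls and then estimate the action of both matrices on this single vector. The vector is small, so a short run of fresh samples is accurate enough.

\subsection{Related Work}

\paragraph{Off-policy TDC and stochastic approximation:} Finite-sample bounds for TDC include \cite{kaledin,xuliang} in mean square and \cite{li} in high probability. Haque et al.\ \cite{haque} obtain mean square bounds whose leading term is the covariance in the central limit theorem. Kong et al.\ \cite{kong} and Butyrin et al.\ \cite{butyrin} give Gaussian approximations for averaged iterates. Instance-optimal guarantees for one time-scale methods appear in \cite{mou,lilan}. Their lower bounds do not hold a behavior policy fixed, so they do not conflict with \eqref{eq:headline}. Running SVRG on fresh samples to match a batch estimator is an idea of Frostig et al.\ \cite{frostig}.

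\paragraph{Control variates and estimated behavior policies:} Estimating a known sampling policy can reduce variance \cite{henmi,hanna}. The closest work in this direction is that of Pavse et al.\ \cite{pavse}, who correct action frequencies in batch TD and LSTD. They prove on-policy convergence on a fixed batch, show the gain experimentally, and leave the combination with gradient TD open. Control variates are studied for TD in \cite{pan} and for policy gradients in \cite{cheng}, and efficiency bounds for the scalar value of a policy are given in \cite{jiang,kallus}. Our correction combines three classical tools: the calibration form of the regression estimator \cite{deville}, martingale control variates \cite{henderson}, and likelihood-ratio derivative estimates \cite{baxter}. Our i.i.d.\ efficiency bound is an instance of the theory of moment restrictions \cite{chamberlain}. We know of no earlier finite-sample guarantee below $\Sigma_0$ for a linear-memory off-policy method.

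\paragraph{Estimation with bounded memory:} The Fisher information of a short message is bounded in \cite{barnes}, and that of a streaming state in \cite{wu}. Related information arguments appear in \cite{hadar,braverman}. Our memory bound uses these ideas. It has to preserve the leading constant, because only that constant separates LSTD from the optimum.

\section{Preliminaries: Off-Policy TDC and Control Variates}

\subsection{Off-Policy Value Function Evaluation}

Let $(\calS,\calA,\kerP,r,\gamma)$ be a finite MDP with known target policy $\pi$ and known behavior policy $\pi_b$. We discard actions that neither policy takes and write $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$. The state chain under $\pi_b$ is irreducible and aperiodic, with stationary distribution $\mu$. A sample is a transition $x=(s,a,s')$ together with its reward $r(x)$. Its stationary law is $\nu(x)=\mu(s)\pi_b(a|s)\kerP(s'|s,a)$. \emph{I.i.d.\ samples} are independent draws from $\nu$. \emph{Markovian samples} $x_t=(s_t,a_t,s_{t+1})$ form one trajectory with an arbitrary initial distribution.

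\subsection{TDC with Linear Function Approximation}

For features $\phi:\calS\to\RR^d$, put
\begin{align*}
A_x&=\rho(s,a)\phi(s)(\gamma\phi(s')-\phi(s))^\top, & b_x&=r(x)\rho(s,a)\phi(s),\\
B_x&=-\gamma\rho(s,a)\phi(s')\phi(s)^\top, & C_x&=-\phi(s)\phi(s)^\top,
\end{align*}
and let $A,b,B,C$ be their means under $\nu$. TDC moves $\theta$ by $\alpha(A_x\theta+b_x+B_xw)$ and an auxiliary vector $w$ by $\beta(A_x\theta+b_x+C_xw)$. Its target is $\theta^*=-A^{-1}b$. The following assumptions, taken from \cite{ma}, are in force throughout.

\begin{assumption}[Solvability]
$\sigma:=\sigma_{\min}(A)>0$ and $\lambda:=\lambda_{\min}(-C)>0$.
\end{assumption}
\begin{assumption}[Boundedness]
$\|\phi\|\le1$, $|r|\le r_{\max}$ and $\rho\le\rho_{\max}$.
\end{assumption}
\begin{assumption}[Geometric ergodicity]
For some $\kappa\ge1$ and $\varrho\in(0,1)$, we have $d_{\mathrm{TV}}(\PP(s_t\in\cdot\,|\,s_0=s),\mu)\le\kappa\varrho^t$ for all $s$ and $t$. We set $\tau=2\kappa/(1-\varrho)$.
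\end{assumption}

Let $g(x)=A_x\theta^*+b_x$ be the noise at the solution. Set $h=0$ for i.i.d.\ samples and $h(s)=\sum_{t\ge0}\EE[g(x_t)\,|\,s_0=s]$ for Markovian samples. Define
\[
\xi(x)=g(x)+h(s')-h(s),\qquad \Gamma=\EE_\nu[\xi\xi^\top],\qquad \Sigma_0=A^{-1}\Gamma A^{-\top}.
\]
Then $\Gamma$ is the long-run covariance of $g(x_t)$. By the central limit theorem, $\Sigma_0$ is the asymptotic covariance of the LSTD estimate $-(\sum_tA_{x_t})^{-1}\sum_tb_{x_t}$.

\subsection{Control Variates}

A \emph{control} is a known function $\psi(x)\in\RR^k$ with $\|\psi\|\le1$. It must satisfy $\EE_\nu\psi=0$ in the i.i.d.\ setting and $\EE_\nu[\psi\,|\,s]=0$ in the Markovian setting. Define
\begin{equation}\label{eq:sigma}
\Psi=\EE_\nu[\psi\psi^\top],\qquad K=\EE_\nu[\xi\psi^\top],\qquad \Sigma_\psi=A^{-1}(\Gamma-K\Psi^+K^\top)A^{-\top}\preceq\Sigma_0,
\end{equation}
where $\Psi^+$ is the pseudo-inverse. Let $\lambda_\psi$ be the smallest positive eigenvalue of $\Psi$, with $\lambda_\psi=1$ if $\Psi=0$. The following controls need no knowledge of $\kerP$. Here $\mathbf e$ denotes a standard basis vector.
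\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The \emph{ratio control} $(\rho(s,a)-1)\phi(s)/\rho_{\max}$, with $k=d$.
\item For $\calT\subseteq\calS$, the control $\psi^{\calT}=\frac12\one\{s\in\calT\}\,\mathbf e_s\otimes(\mathbf e_a-\pi_b(\cdot|s))$, with $k=|\calT||\calA|$.
\item The \emph{full control}. For Markovian samples it is $\psi^{\calS}$. For i.i.d.\ samples it is $\psi^{\calS}$ stacked with $\frac12(\mathbf e_{s'}-\mathbf e_s)$, which has mean zero by stationarity.
\end{itemize}
In each setting, $\Sigma_*$ denotes $\Sigma_\psi$ for the full control.

\section{Calibrated Variance-Reduced TDC for I.I.D.\ Samples}

\subsection{Algorithm Design}

The building block is an inner loop $\textsc{Inner}(G)$, defined for $G\in\RR^d$. It starts from $\Delta_0=w_0=0$, reads $\ell$ fresh samples, performs
\begin{equation}\label{eq:inner}
\Delta_{t+1}=\Delta_t+\alpha(A_{x_t}\Delta_t+G+B_{x_t}w_t),\qquad
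w_{t+1}=w_t+\beta(A_{x_t}\Delta_t+G+C_{x_t}w_t),
\end{equation}
and returns the average of $(\Delta_t,w_t)$ over $0\le t<\ell$. This is the unprojected VRTDC update with snapshot $(\tilde\theta,0)$ and batch pseudo-gradient $G$, written for $\Delta=\theta-\tilde\theta$.

\begin{algorithm}[ht]
\caption{Calibrated VRTDC for I.I.D.\ Samples}\label{alg:iid}
\textbf{Input:} control $\psi$, batch size $M$, inner length $\ell$, learning rates $\alpha,\beta$. Every step reads fresh samples.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Snapshot.} Let $\bar b$ be the mean of $b_x$ over $\ell$ samples. Let $\tilde\theta$ be the first component of $\textsc{Inner}(\bar b)$.
\item \emph{Batch.} Over one batch of $M$ samples, compute the means $\widetilde G$ of $A_x\tilde\theta+b_x$ and $\bar\psi$ of $\psi(x)$.
\item \emph{Direction.} From $u_0=0$, run $u_{t+1}=u_t+\alpha(\bar\psi-\psi(x_t)\psi(x_t)^\top u_t)$ on $\ell$ samples. Set $\bar u=\frac1\ell\sum_{t<\ell}u_t$.
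\item \emph{Correction.} Let $Z$ be the mean of $(\psi(x)^\top\bar u)(A_x\tilde\theta+b_x)$ over $\ell$ samples.
\item \emph{Solve.} Compute $(\hat\Delta,\hat w)=\textsc{Inner}(\widetilde G-Z)$.
\end{enumerate}
\textbf{Output:} $\hat\theta=\tilde\theta+\hat\Delta$.
\end{algorithm}

Algorithm~\ref{alg:iid} has two outer loops and reads $N=M+5\ell$ samples. Steps 3 and 4 estimate $K\Psi^+\bar\psi$, the part of the batch error that the controls explain. Every sampled matrix has rank at most one, so memory and time per sample are $\calO(d+k)$. For the controls $\psi^{\calT}$ and the full control, the time per sample is $\calO(d+|\calA|)$, apart from $\calO(k)$ operations done once. Indeed, $u_t-\alpha t\bar\psi$ has sparse increments, and its average is a weighted sum of these increments.

\subsection{Non-Asymptotic Convergence Analysis}

The next theorem determines the error from both sides. All proofs are in the appendix.

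\begin{theorem}\label{thm:iid}
Fix a control $\psi$ and a number $\eta\ge3/\lambda$. Run Algorithm~\ref{alg:iid} with $\alpha=\ell^{-1/2}$ and $\beta=\eta\alpha$. There is a constant $c$, bounded by a universal polynomial in $\rho_{\max},r_{\max},\sigma^{-1},\eta,\lambda_\psi^{-1}$, such that for all $M\ge\ell\ge c$,
\[
\Big|\big(\EE\|\hat\theta-\theta^*\|^2\big)^{1/2}-\big(\tr\Sigma_\psi/M\big)^{1/2}\Big|\le\frac c\ell .
\]
In particular, with $\ell=\lfloor N/\log N\rfloor$ and $M=N-5\ell$, we have $N\,\EE\|\hat\theta-\theta^*\|^2\to\tr\Sigma_\psi$, and mean square error $\epsilon$ is reached with $(1+o(1))\tr(\Sigma_\psi)\epsilon^{-1}+\tilde\calO(\epsilon^{-1/2})$ samples.
\end{theorem}

The remainder is small because it is a product of two errors. Steps 3--5 each solve a linear problem whose input has size about $\ell^{-1/2}$ or less, and each does so with relative error about $\ell^{-1/2}$.

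For $\psi=0$ we recover the known covariance $\Sigma_0$. A nontrivial control almost always does better.

\begin{corollary}\label{cor:strict}
Let $\psi=\psi(s,a)$ be a control. Suppose that at some state with $\phi(s)\ne0$, the function $\psi(s,\cdot)$ is not constant on the support of $\pi(\cdot|s)$. Then, in either sampling model, $\tr\Sigma_\psi<\tr\Sigma_0$ for every reward function outside a proper linear subspace.
\end{corollary}

For the ratio control, the condition asks only that two actions of the target policy have different importance ratios at one such state. The resulting algorithm uses the same information as VRTDC and $\calO(d)$ memory.

\section{Calibrated Variance-Reduced TDC for Markovian Samples}

\subsection{Algorithm Design}

On a trajectory, an action also changes which states are visited later. Accordingly, $K=\sum_{t\ge0}\EE[g(x_t)\psi(x_0)^\top]$ with $x_0\sim\nu$, and Step 4 of Algorithm~\ref{alg:iid} captures only the term $t=0$. Algorithm~\ref{alg:markov} captures the later terms with short windows. It needs one scalar and one vector accumulator, so the costs are unchanged.

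\begin{algorithm}[ht]
\caption{Calibrated VRTDC for Markovian Samples}\label{alg:markov}
\textbf{Input:} as in Algorithm~\ref{alg:iid}, and an integer $H\ge1$.

Run Algorithm~\ref{alg:iid} on consecutive samples of the trajectory, with Step 4 replaced as follows.
\begin{enumerate}[leftmargin=*]
\item[4.] \emph{Correction.} Cut the next $\ell$ samples into $\lfloor\ell/(3H)\rfloor$ windows of length $3H$, ignoring the rest. For the window that starts at time $t$, compute
\[
\frac1H\Big(\sum_{j=t+H}^{t+2H-1}\psi(x_j)^\top\bar u\Big)\Big(\sum_{j=t+H}^{t+3H-1}(A_{x_j}\tilde\theta+b_{x_j})\Big).
\]
Let $Z$ be the mean of these vectors.
\end{enumerate}
\end{algorithm}

\subsection{Non-Asymptotic Convergence Analysis}

\begin{theorem}\label{thm:markov}
Fix a control $\psi$ and a number $\eta\ge3/\lambda$. Run Algorithm~\ref{alg:markov} with $\alpha=\ell^{-1/2}$, $\beta=\eta\alpha$ and $\kappa\varrho^H\le\ell^{-1/2}$. There is a constant $c$, bounded by a universal polynomial in $\rho_{\max},r_{\max},\sigma^{-1},\eta,\lambda_\psi^{-1},\tau$, such that for all $M\ge\ell\ge\max\{c,3H\}$,
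\[
\Big|\big(\EE\|\hat\theta-\theta^*\|^2\big)^{1/2}-\big(\tr\Sigma_\psi/M\big)^{1/2}\Big|\le\frac{cH}\ell .
\]
In particular, with $\ell=\lfloor N/\log N\rfloor$, $M=N-5\ell$ and $H=\lceil\log(\kappa\ell)/(1-\varrho)\rceil$, we have $N\,\EE\|\hat\theta-\theta^*\|^2\to\tr\Sigma_\psi$, and mean square error $\epsilon$ is reached with $(1+o(1))\tr(\Sigma_\psi)\epsilon^{-1}+\tilde\calO(\epsilon^{-1/2})$ samples.
\end{theorem}

If the mixing parameters are unknown, $H=\lceil\log^2N\rceil$ gives the same asymptotic conclusions. The constant $c$ depends on $d$, $k$ and $|\calS|$ only through the listed quantities.

We next compute the gain from calibrating a set of states. Let $Q(s,a)=\EE_\nu[g(x)+h(s')\,|\,s,a]$.

\begin{corollary}\label{cor:tradeoff}
For Markovian samples and every $\calT\subseteq\calS$,
\[
\Sigma_0-\Sigma_{\psi^\calT}=\sum_{s\in\calT}\mu(s)\Cov_{a\sim\pi_b(\cdot|s)}\big(A^{-1}Q(s,a)\big),\qquad
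\Sigma_*=\EE_\nu\Cov\big(A^{-1}(g(x)+h(s'))\,\big|\,s,a\big).
\]
Hence a uniformly random set of $j$ states closes, in expectation, a fraction $j/|\calS|$ of the gap $\Sigma_0-\Sigma_*$, with memory $\calO(d+j|\calA|)$. If $\kerP$ is deterministic, then $\Sigma_*=0$ in both sampling models, and the full control has sample complexity $\tilde\calO(\epsilon^{-1/2})$.
\end{corollary}

The tracking error studied in \cite{ma} improves in the same way.

\begin{corollary}\label{cor:track}
Let $\hat z=\hat w+C^{-1}(A\hat\theta+b)$. Under the conditions of Theorem~\ref{thm:markov}, or of Theorem~\ref{thm:iid} with $H=1$,
\[
\big(\EE\|\hat z\|^2\big)^{1/2}=\big(\tr(C^{-1}A\Sigma_\psi A^\top C^{-1})/M\big)^{1/2}+\calO(H/\ell).
\]
\end{corollary}

\section{Lower Bounds}

\subsection{Optimality of the Leading Constant}

Let $\mathcal N_\delta$ be the set of kernels that have the same support as $\kerP$ and are within $\delta$ of it in every entry. The policies, features and reward function are fixed and may be known to the estimator.

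\begin{theorem}\label{thm:lower}
In either sampling model, for every sufficiently small $\delta>0$,
\[
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\kerP'\in\mathcal N_\delta}N\,\EE_{\kerP'}\|\hat\theta-\theta^*(\kerP')\|^2\ \ge\ \tr\Sigma_*,
\]
where the infimum is over all estimators based on $N$ samples.
\end{theorem}

For the full control, $\Psi$ has constant range on $\mathcal N_\delta$. Thus $\Sigma_*$ is continuous there, and the constants in our upper bounds can be chosen uniformly. Calibrated VRTDC therefore attains the lower bound as $\delta\to0$.

\subsection{The Memory Needed to Improve on LSTD}

A \emph{$q$-bit streaming estimator} keeps a state in $\{0,1\}^q$. After each sample it replaces the state by a function of the old state and the sample, and its output is a function of the last state. These functions may depend on time and on a random seed.

Fix $p\in(0,1)$ and $J\ge8$. For $v\in\{\pm1\}^J$ and $|\vartheta|\le(1-p)J^{-3}$, define an MDP with $\calS=\mathbb Z_J\times\{\pm1\}$, $\calA=\{\pm1\}$, uniform policies $\pi=\pi_b$ and $\phi\equiv1$. From state $(i,y)$ under action $a$, the next \emph{site} $i'$ is uniform on $\{i+1,i+2\}$. Independently, $y'\in\{\pm1\}$ has mean $\vartheta+pv_ia$. The reward is $(1-\gamma)y'$ and the initial state is $(0,1)$. Here $A=\gamma-1$, $g=(1-\gamma)(y'-\vartheta)$ and $h=0$, so
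\[
\theta^*=\vartheta,\qquad\Sigma_0=1-\vartheta^2,\qquad\Sigma_*=1-\vartheta^2-p^2 .
\]

\begin{theorem}\label{thm:memory}
There is a constant $c_p$, depending only on $p$, such that for all $q\ge1$ and $N\ge J^7$, every $q$-bit streaming estimator that reads $N$ Markovian samples satisfies
\[
\sup_{v,\vartheta}\ N\,\EE(\hat\theta-\theta^*)^2\ \ge\ \frac1{1+c_p\,q/J}.
\]
\end{theorem}

With $o(|\calS|)$ bits, the constant of LSTD is therefore the best possible on this family, although $\Sigma_0/\Sigma_*$ is arbitrarily large for $p$ near one. Conversely, Algorithm~\ref{alg:markov} with $j$ calibrated sites stores $\calO(j)$ numbers and gains $p^2j/J$. Both bounds are linear in the memory. The lower bound counts bits and the upper bound counts real numbers; we do not analyze rounding.

\section{Examples}

Both examples have $\calS=\{\pm1\}$, $\calA=\{0,1\}$, $\phi\equiv1$ and $\pi_b(1|s)=p<1/2$. In both, $\theta^*=0$ and a single control suffices.

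\subsection{A Rare Action}

Let $s'$ be a fair sign independent of $(s,a)$, and let $\pi$ be uniform, so that $\rho_{\max}=1/(2p)$. The reward is $1-\gamma$ for $a=1$ and $(1-\gamma)(s'-1)$ for $a=0$. The ratio control spans the centered functions of $a$. In both sampling models,
\[
\Sigma_0=\frac1{4p}+\frac1{2(1-p)}\ge\frac{\rho_{\max}}2,\qquad \Sigma_\psi=\frac1{4(1-p)}\le\frac12 .
\]
Calibration divides the leading term by at least $\rho_{\max}$.

\subsection{A Slowly Mixing Trajectory}

Let $\pi=\pi_b$, $s'=(1-2a)s$ and $r=(1-\gamma)s$. Then $h(s)=(1-\gamma)s/(2p)$ and $\xi=-(1-\gamma)s(a-p)/p$. Thus $\Sigma_0=(1-p)/p$, which is of the order of the mixing time for small $p$. The control $\psi=s(a-p)$ gives $\Sigma_\psi=0$ and complexity $\tilde\calO(\epsilon^{-1/2})$. Since $\EE_\nu[g\psi]=0$, the whole gain comes from the later terms captured by the windows.

\section{Conclusion}

Calibrating the batch pseudo-gradient takes variance-reduced TDC below the error of LSTD with memory linear in the number of features and controls. With the full control it attains the local minimax constant for both i.i.d.\ and Markovian samples. We have not optimized the polynomial in the remainder. For the full control it grows with $|\calS||\calA|$ through $\lambda_\psi^{-1}$, and the smallest sample size at which the optimal constant can be reached remains open.

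\appendix
\part*{Appendix}

\section{Filtration, Notation and Constants}

Let $\calF_t$ be generated by $x_0,\dots,x_{t-1}$, and also by $s_t$ in the Markovian setting. In both settings,
\[
\EE[\xi(x_t)\,|\,\calF_t]=0,\qquad\EE[\psi(x_t)\,|\,\calF_t]=0
\]
(see Lemma~\ref{lem:poisson}). Every sample that can occur has positive $\nu$-mass, so $\psi(x_t)$ lies in the range of $\Psi$. Put
\[
\zeta=\xi-K\Psi^+\psi .
\]
This is the residual of the $L^2(\nu)$ projection of $\xi$ on the coordinates of $\psi$, and $\Sigma_\psi=A^{-1}\EE_\nu[\zeta\zeta^\top]A^{-\top}$.

In Appendices~\ref{app:main}--\ref{app:support}, $\lesssim$ and $\calO(\cdot)$ hide a universal polynomial in the quantities listed in the relevant theorem. We write $X=\calO_2(a)$ if $(\EE\|X\|^2)^{1/2}\lesssim a$. In the i.i.d.\ setting we set $H=\tau=1$. From $\EE_\nu[\rho\,|\,s]=1$ we get
\[
B=C-A^\top,\qquad\|A\|\le2,\qquad\|C\|\le1,\qquad\|\theta^*\|\le r_{\max}/\sigma .
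\]
Hence $g,h,\xi,K$ and $\zeta$ have norm $\lesssim1$. Each lemma below holds from any initial state. We may therefore apply it conditionally on the past, with inputs computed in earlier steps.

\section{Proof of Theorems~\ref{thm:iid} and~\ref{thm:markov}}\label{app:main}

\paragraph{Proof Sketch.} We follow the five steps of the algorithm. The snapshot is accurate to order $\ell^{-1/2}$ (Lemma~\ref{lem:inner}). The correction equals $K\Psi^+\bar\psi$ up to $\calO_2(H/\ell)$ (Lemmas~\ref{lem:sa} and~\ref{lem:window}). The last inner loop then cancels the snapshot error and leaves a martingale average of $\zeta$.

\paragraph{Step 1.} We have $\|\bar b\|\lesssim1$, and Lemma~\ref{lem:poisson} gives $\bar b=b+\calO_2(\ell^{-1/2})$. Lemma~\ref{lem:inner} gives $\tilde\theta=-A^{-1}\bar b+\calO_2(\ell^{-1/2})$. So $e:=\tilde\theta-\theta^*=\calO_2(\ell^{-1/2})$.

\paragraph{Step 2.} Let $\bar\xi$ and $\bar\zeta$ denote means over the batch. Write $A_x\tilde\theta+b_x=g(x)+A_xe$. The batch mean of $g$ is $\bar\xi+\calO(1/M)$ by telescoping. Applying Lemma~\ref{lem:poisson} conditionally to $x\mapsto A_xe$, the batch mean of $A_xe$ is $Ae+\calO_2((M\ell)^{-1/2})$. Since $M\ge\ell$,
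\begin{equation}\label{eq:G}
\widetilde G=Ae+\bar\xi+\calO_2(1/\ell).
\end{equation}
Orthogonality of martingale differences also gives $\EE[\|\bar\psi\|^2\,|\,e]\le1/M$ and $\bar\zeta=\calO_2(M^{-1/2})$.

\paragraph{Step 3.} The iterates $u_t$ stay in the range of $\Psi$. On this space apply Lemma~\ref{lem:sa} with $F_x=-\psi(x)\psi(x)^\top$, $f=\bar\psi$ and $V(u)=\|u\|^2/\lambda_\psi$. Conditionally on Steps 1 and 2, the mean square of $\bar u-\Psi^+\bar\psi$ is $\lesssim\|\bar\psi\|^2/\ell$. Consequently,
\[
\bar u=\Psi^+\bar\psi+\calO_2(1/\ell),\qquad\EE\|\bar u\|^2\lesssim\frac1M,\qquad\EE\big[\|\bar u\|^2\|e\|^2\big]\lesssim\frac1{M\ell}.
\]

\paragraph{Step 4.} Lemma~\ref{lem:window} now gives $\EE\|Z-K\bar u\|^2\lesssim H^2/(M\ell)$. Thus $Z=K\Psi^+\bar\psi+\calO_2(H/\ell)$, and by \eqref{eq:G},
\begin{equation}\label{eq:GZ}
\widetilde G-Z=Ae+\bar\zeta+\calO_2(H/\ell).
\end{equation}

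\paragraph{Step 5.} By \eqref{eq:GZ}, the input of the last inner loop is $\calO_2(\ell^{-1/2}+H/\ell)$. Lemma~\ref{lem:inner} yields $\hat\Delta=-A^{-1}(\widetilde G-Z)+\calO_2(H/\ell)$ and $\hat w=\calO_2(H/\ell)$. Substituting \eqref{eq:GZ} into $\hat\theta-\theta^*=e+\hat\Delta$ gives
\begin{equation}\label{eq:expansion}
\hat\theta-\theta^*=-A^{-1}\bar\zeta+\calO_2(H/\ell).
\end{equation}
For a fixed matrix $W$ with $\|W\|\lesssim1$, orthogonality and \eqref{eq:mix} below give
\begin{equation}\label{eq:variance}
\EE\|W\bar\zeta\|^2=\frac1{M^2}\sum_{t\in\text{batch}}\EE\|W\zeta(x_t)\|^2=\frac{\EE_\nu\|W\zeta\|^2}M+\calO(M^{-2}).
\end{equation}
Take $W=A^{-1}$. The triangle inequality in $L^2$ and the bound $|\sqrt{a}-\sqrt{a'}|\le\sqrt{|a-a'|}$ prove the two-sided estimates.

\paragraph{Sample complexity.} The stated parameters satisfy the conditions for large $N$. They give $M/N\to1$ and $H/\ell=o(N^{-1/2})$, which proves the limit. Squaring the upper bound with Young's inequality gives
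\[
\EE\|\hat\theta-\theta^*\|^2\le\Big(1+\frac1{\log N}\Big)\frac{\tr\Sigma_\psi}{N-5\ell}+(1+\log N)\frac{c^2H^2}{\ell^2}.
\]
This is \eqref{eq:headline}, and the complexity follows. \qed

\section{Proof of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
The rows of $K$ lie in the range of $\Psi$, so $\tr\Sigma_\psi=\tr\Sigma_0$ exactly when $K=0$. The quantities $\theta^*,g,h,K$ are linear in $r$. It thus suffices to find one reward with $K\ne0$. Let the coordinate $\psi_i(s,\cdot)$ be non-constant on the support of $\pi(\cdot|s)$, where $\phi(s)\ne0$. Set $r=\psi_i(s,a)-\sum_{a'}\pi(a'|s)\psi_i(s,a')$ at this state and $r=0$ elsewhere. Then $b=0$, $\theta^*=0$ and $h=0$. The $i$-th column of $K$ is $\mu(s)\phi(s)\Var_{a\sim\pi(\cdot|s)}\psi_i(s,a)\ne0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The coordinates of $\psi^\calT$ span the functions of $(s,a)$ that vanish outside $\calT$ and have zero mean given $s$. Since $\EE_\nu[\xi\,|\,s]=0$, the projection of $\xi$ on this space is
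\[
\one\{s\in\calT\}\,\EE_\nu[\xi\,|\,s,a]=\one\{s\in\calT\}(Q(s,a)-h(s)).
\]
Both formulas follow, and averaging the first over $\calT$ gives the fraction $j/|\calS|$. For $\calT=\calS$ the residual is
\begin{equation}\label{eq:zeta}
\zeta=g+h(s')-Q(s,a)=g+[h(s')-h(s)]-[Q(s,a)-h(s)].
\end{equation}
It vanishes when $\kerP$ is deterministic. In that case \eqref{eq:zeta} also places $g$ in the span of the full i.i.d.\ control, so $\Sigma_*=0$ in that model too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:track}]
By \eqref{eq:expansion} and $\hat w=\calO_2(H/\ell)$, we have $\hat z=-C^{-1}\bar\zeta+\calO_2(H/\ell)$. Apply \eqref{eq:variance} with $W=C^{-1}$, whose norm is at most $\eta$.
\end{proof}

\section{Key Lemmas for the Upper Bounds}

The first lemma is a scale-invariant form of the standard averaging argument \cite{polyak}, combined with the Poisson equation method \cite{bmp}.

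\begin{lemma}[Relative error of an averaged recursion]\label{lem:sa}
Let $F_x$ be matrices with $\|F_x\|\le L$ and mean $F$ under $\nu$. Suppose a quadratic form $V$ satisfies $\|z\|^2\le V(z)\le L\|z\|^2$ and $\langle\nabla V(z),Fz\rangle\le-\|z\|^2$. For a fixed vector $f$, let $z^*=-F^{-1}f$, $z_0=0$ and $z_{t+1}=z_t+\alpha(F_{x_t}z_t+f)$, where $\alpha=\ell^{-1/2}$. There is a constant $c'$, polynomial in $L$ and $\tau$, such that for $\ell\ge c'$,
\[
\EE\Big\|\frac1\ell\sum_{t<\ell}z_t-z^*\Big\|^2\le\frac{c'\|z^*\|^2}\ell .
\]
\end{lemma}

\begin{proof}
Constants in this proof are polynomial in $L$ and $\tau$. The hypothesis gives $\|z\|^2\le2L\|z\|\|Fz\|$, so $\|F^{-1}\|\le2L$. By Lemma~\ref{lem:poisson},
\[
F_{x_t}-F=D_t+U_t-U_{t+1},
\]
where $U_t$ is $\calF_t$-measurable, $\|U_t\|\le\tau L$, $\|D_t\|\le4\tau L$ and $\EE[D_t\,|\,\calF_t]=0$. Put $e_t=z_t-z^*+\alpha U_tz_t$. Substitution gives
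\begin{equation}\label{eq:rec}
e_{t+1}=(I+\alpha F)e_t+\alpha D_tz_t+\alpha^2R_t,\qquad R_t=U_{t+1}(F_{x_t}z_t-Fz^*)-FU_tz_t .
\end{equation}
If $\alpha\tau L\le1/2$, then $\|z_t\|\le2(\|e_t\|+\|z^*\|)$, and so $\|D_tz_t\|+\|R_t\|\lesssim\|e_t\|+\|z^*\|$. Expand $V(e_{t+1})$ and note that $\langle\nabla V(e_t),D_tz_t\rangle$ has conditional mean zero. For a constant $c_1$ and $\alpha\le1/(2c_1)$ we obtain
\begin{align*}
\EE[V(e_{t+1})\,|\,\calF_t]&\le V(e_t)-\alpha\|e_t\|^2+c_1\alpha^2(\|e_t\|^2+\|z^*\|^2)\\
&\le\Big(1-\frac\alpha{2L}\Big)V(e_t)+c_1\alpha^2\|z^*\|^2 .
\end{align*}
Since $e_0=-z^*$, it follows that $e_t$, $z_t$ and $R_t$ are $\calO_2(\|z^*\|)$ uniformly in $t$. Summing \eqref{eq:rec} gives
\[
F\cdot\frac1\ell\sum_{t<\ell}e_t=\frac{e_\ell-e_0}{\alpha\ell}-\frac1\ell\sum_{t<\ell}D_tz_t-\frac\alpha\ell\sum_{t<\ell}R_t .
\]
Each term on the right is $\calO_2(\ell^{-1/2}\|z^*\|)$, the middle one by orthogonality. Finally, $z_t-z^*-e_t=\calO_2(\alpha\|z^*\|)$.
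\end{proof}

TDC is known to be stable at a large enough fixed ratio $\beta/\alpha$ \cite{sutton}. We need a quantitative version.

\begin{lemma}[Inner loop]\label{lem:inner}
Let $\alpha=\ell^{-1/2}$ and $\beta=\eta\alpha$ with $\eta\ge3/\lambda$. If $\ell$ exceeds a constant of polynomial size, then for every fixed $G$,
\[
\textsc{Inner}(G)=(-A^{-1}G,\,0)+\calO_2(\ell^{-1/2}\|G\|).
\]
\end{lemma}

\begin{proof}
Recursion \eqref{eq:inner} has the form of Lemma~\ref{lem:sa}, with $z=(\Delta,w)$, $f=(G,\eta G)$ and
\[
F=\begin{pmatrix}A&B\\ \eta A&\eta C\end{pmatrix}.
\]
The point $z^*=(-A^{-1}G,0)$ solves $Fz^*+f=0$. It remains to construct $V$.

Let $y=\Delta-w/\eta$ and $E=A+\eta C$. Since $B-C=-A^\top$, the flow $\dot z=Fz$ reads
\[
\dot y=-A^\top w,\qquad\dot w=\eta Ay+Ew .
\]
We have $\eta\ge3$, $\|E\|\le2\eta$ and $w^\top Ew\le(2-\eta\lambda)\|w\|^2\le-\|w\|^2$. Define
\[
V_0=\eta\|y\|^2+\|w\|^2-\frac1{4\eta}w^\top Ay .
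\]
Along the flow,
\begin{align*}
\dot V_0&=2w^\top Ew-\frac1{4\eta}\big(\eta\|Ay\|^2+(Ew)^\top Ay-\|A^\top w\|^2\big)\\
&\le-2\|w\|^2-\tfrac14\|Ay\|^2+\tfrac12\|w\|\|Ay\|+\tfrac13\|w\|^2\\
&\le-\|w\|^2-\tfrac18\|Ay\|^2\ \le\ -\tfrac{\sigma^2}8(\|y\|^2+\|w\|^2).
\end{align*}
The cross term in $V_0$ is at most $(\|y\|^2+\|w\|^2)/12$ in absolute value. The map $z\mapsto(y,w)$ and its inverse have norm at most $4/3$. Hence $\|z\|^2/2\le V_0\le4\eta\|z\|^2$ and $\dot V_0\le-\sigma^2\|z\|^2/16$. As $\sigma\le2$, the form $V=16V_0/\sigma^2$ satisfies Lemma~\ref{lem:sa} with $L\lesssim1$.
\end{proof}

\begin{lemma}[Correction]\label{lem:window}
Run Step 4 with fixed $\bar u=u$ and $\tilde\theta=\theta^*+e$. Under the conditions of the corresponding theorem,
\[
\EE\|Z-Ku\|^2\lesssim\|u\|^2\big(H^2/\ell+H\|e\|^2\big).
\]
\end{lemma}

\begin{proof}
For i.i.d.\ samples, $(\psi^\top u)g$ has mean $Ku$ and norm $\lesssim\|u\|$, while $\|(\psi^\top u)A_xe\|\lesssim\|u\|\|e\|$. The claim follows.

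For Markovian samples, fix the window that starts at $t$ and put
\[
X=\sum_{j=t+H}^{t+2H-1}\psi(x_j)^\top u,\qquad
Y=\sum_{j=t+H}^{t+3H-1}g(x_j)=\sum_{j=t+H}^{t+3H-1}\xi(x_j)+h(s_{t+H})-h(s_{t+3H}).
\]
Then $|X|\le H\|u\|$, $\EE X^2\le H\|u\|^2$ and $\EE\|Y\|^2\lesssim H$. The vector computed from this window differs from $XY/H$ by at most $4\rho_{\max}|X|\|e\|$. This contributes $\calO_2(\sqrt H\|u\|\|e\|)$ to $Z$.

Martingale differences at different times are orthogonal, and $\EE[X\,|\,\calF_{t+H}]=0$. Therefore
\[
\EE[XY\,|\,\calF_t]=\sum_{j=t+H}^{t+2H-1}\EE[\xi(x_j)\psi(x_j)^\top\,|\,\calF_t]\,u-\EE\big[X\,\EE[h(s_{t+3H})\,|\,\calF_{t+2H}]\,\big|\,\calF_t\big].
\]
By \eqref{eq:mix} and $\EE_\mu h=0$,
\[
\|\EE[XY/H\,|\,\calF_t]-Ku\|\lesssim\kappa\varrho^H\|u\|\le\ell^{-1/2}\|u\| .
\]
Across windows, the vectors $XY/H-\EE[XY/H\,|\,\calF_t]$ are martingale differences with second moment at most $\|u\|^2\EE\|Y\|^2\lesssim H\|u\|^2$. There are at least $\ell/(6H)$ windows, so their average has second moment $\lesssim H^2\|u\|^2/\ell$.
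\end{proof}

\section{A Supporting Lemma}\label{app:support}

Let $f(x)$ be vector-valued or matrix-valued, with $\|f\|_\infty=\max_x\|f(x)\|$. Geometric ergodicity gives
\begin{equation}\label{eq:mix}
\|\EE[f(x_{t+j})\,|\,\calF_t]-\EE_\nu f\|\le2\kappa\varrho^j\|f\|_\infty\qquad(j\ge0).
\end{equation}
For i.i.d.\ samples the left side is zero.

\begin{lemma}[Poisson decomposition]\label{lem:poisson}
There is a function $\hat f$ on $\calS$ with $\EE_\mu\hat f=0$ and $\|\hat f\|_\infty\le\tau\|f\|_\infty$, equal to zero for i.i.d.\ samples, such that
\[
f(x_t)-\EE_\nu f=D_t+\hat f(s_t)-\hat f(s_{t+1}),\qquad\EE[D_t\,|\,\calF_t]=0,\qquad\|D_t\|\le4\tau\|f\|_\infty .
\]
If $f$ is vector-valued, its mean over $n$ consecutive samples is $\EE_\nu f+\calO_2(n^{-1/2}\|f\|_\infty)$.
\end{lemma}

\begin{proof}
In the Markovian case take $\hat f(s)=\sum_{j\ge0}(\EE[f(x_j)\,|\,s_0=s]-\EE_\nu f)$. It is centered under $\mu$, is bounded by \eqref{eq:mix}, and satisfies $\hat f(s)=\EE_\nu[f(x)-\EE_\nu f+\hat f(s')\,|\,s]$. This gives the decomposition. For the last claim, telescope and use the orthogonality of the $D_t$.
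\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use the van Trees inequality \cite{gill} in the following form. Consider a model on a finite sample space, smooth in $v\in[-\delta_0,\delta_0]^d$, with common support and Fisher information $\mathcal I(v)$. Give $v$ the density proportional to $\prod_i(\delta_0^2-v_i^2)^2$, whose Fisher information is $10/\delta_0^2$ per coordinate. For every smooth $\RR^d$-valued target $\theta(v)$ and every estimator,
\begin{equation}\label{eq:vt}
\EE\|\hat\theta-\theta(v)\|^2\ge\frac{(\EE\tr\nabla\theta(v))^2}{\EE\tr\mathcal I(v)+10d/\delta_0^2}.
\end{equation}

Assume $\Sigma_*\ne0$, as otherwise there is nothing to prove. Let $\zeta$ be the residual for the full control and put $\chi=-A^{-1}\zeta$. Then $\EE_\nu\chi=0$ and $\EE_\nu[\chi\chi^\top]=\Sigma_*$. We construct kernels $\kerP_v$, smooth in small $v\in\RR^d$, with stationary sample laws $\nu_v$.

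\paragraph{I.i.d.\ samples.} Let $\nu_v=\nu\cdot(1+v^\top\chi)$. Since $\chi$ is orthogonal to the full control, that control has mean zero under $\nu_v$. This says that $\nu_v(a|s)=\pi_b(a|s)$ and that $s$ and $s'$ have the same marginal. Hence $\nu_v$ is the stationary sample law of $\kerP_v(s'|s,a):=\nu_v(s'|s,a)$. Orthogonality also gives $\EE_{\nu_v}g=\EE_\nu[\zeta\chi^\top]v$.

\paragraph{Markovian samples.} By \eqref{eq:zeta}, $\EE_\nu[\chi\,|\,s,a]=0$, so $\kerP_v=\kerP\cdot(1+v^\top\chi)$ is a kernel. Let $\mu_v$ be its stationary distribution under $\pi_b$. Both bracketed terms in \eqref{eq:zeta} have mean zero under $\nu_v$. Thus
\[
\EE_{\nu_v}g=\EE_{\nu_v}\zeta=\sum_{s,a}\mu_v(s)\pi_b(a|s)\,\EE_\nu[\zeta\chi^\top\,|\,s,a]\,v=\EE_\nu[\zeta\chi^\top]v+\calO(\|v\|^2).
\]

\paragraph{Both models.} We have $\theta^*(\kerP_v)=\theta^*-(\EE_{\nu_v}A_x)^{-1}\EE_{\nu_v}g$. This map is smooth and its Jacobian at zero is $\Sigma_*$. The score of $N$ samples is the martingale $\sum_t\chi(x_t)/(1+v^\top\chi(x_t))$. For small $v$ we have $\kerP_v\ge\kerP/2$, so the chains mix uniformly in $v$ and
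\[
\tr\mathcal I(v)=N(\tr\Sigma_*+\calO(\|v\|))+\calO(1).
\]
For small $\delta_0$, all $\kerP_v$ lie in $\mathcal N_\delta$. By \eqref{eq:vt}, the limit inferior in the theorem is at least $\tr\Sigma_*-\calO(\delta_0)$. Let $\delta_0\to0$. \qed

\section{Proof of Theorem~\ref{thm:memory}}

\paragraph{Proof Sketch.} The optimal estimate of $\vartheta$ weights each outcome by a factor that depends on the hidden signs $v$. We cut the trajectory into blocks that visit no site twice. In a block of length $n$, these weights raise the Fisher information that a $q$-bit state can retain from $n$ to at most $n+\calO_p(q)$. Summing over blocks and applying \eqref{eq:vt} finishes the proof.

\paragraph{Step 1: Reduction to one block.} Draw $v$ uniformly. Condition on the seed and on the path of sites $(i_t)$, whose laws do not depend on $(v,\vartheta)$. Let $y_t$ be the second coordinate of $s_{t+1}$. Given $(v,\vartheta)$, the pairs $(a_t,y_t)$ are independent, with probabilities $\frac14(1+\vartheta y_t+pv_{i_t}a_ty_t)$. Append $y_{t-1}$ to the memory. The estimator is now a deterministic machine that reads these pairs and has at most $e^{q'}$ states, where $q'=(q+1)\log2$.

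Cut time into at most $4N/J$ blocks of length at most $J/2$. The sites within a block are distinct. For a given block, let $Y_w$ be the exit state when the machine enters in state $w$. Let $\mathcal I_w(v,\vartheta)$ be the Fisher information of $Y_w$ about $\vartheta$, for fixed $v$. The states at block boundaries form a Markov chain. By data processing and the chain rule, the Fisher information of the final state satisfies
\begin{equation}\label{eq:chain}
\mathcal I(v,\vartheta)\le\sum_{\text{blocks}}\max_w\mathcal I_w(v,\vartheta).
\end{equation}
Fix a block of length $n$. Put $z_t=a_ty_t$ and $\omega_t=(1+pv_{i_t}z_t)^{-1}$, and regard $y,z,\omega$ as vectors in $\RR^n$.

\paragraph{Step 2: Reduction to $\vartheta=0$.} The likelihood ratio of the block with respect to $\vartheta=0$ is $\Lambda=\prod_t(1+\vartheta\omega_ty_t)$. Since $|\vartheta\omega_t|\le J^{-3}$, any product of these factors is within $J^{-2}$ of one. Hence $\Lambda\ge1-J^{-2}$ and $|\partial_\vartheta\Lambda-\omega^\top y|\le((1-p)J)^{-1}$. With $\EE_0$ denoting expectation under $(v,0)$, we have $\mathcal I_w(v,0)=\EE_0[\EE_0[\omega^\top y\,|\,Y_w]^2]\le J/(1-p)^2$. Therefore
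\begin{equation}\label{eq:zero}
\mathcal I_w(v,\vartheta)=\EE_0\frac{\EE_0[\partial_\vartheta\Lambda\,|\,Y_w]^2}{\EE_0[\Lambda\,|\,Y_w]}
\le\frac{\big(\mathcal I_w(v,0)^{1/2}+((1-p)J)^{-1}\big)^2}{1-J^{-2}}\le\mathcal I_w(v,0)+\calO_p(1).
\end{equation}

\paragraph{Step 3: A quadratic form of small trace.} Let $\vartheta=0$. Then $y$ is uniform on $\{\pm1\}^n$ and independent of $(z,v)$, and $Y_w$ is a function of $(y,z)$. Define
\[
\hat y_w=\EE[y\,|\,Y_w,z],\qquad S_w=\EE[\hat y_w\hat y_w^\top\,|\,z].
\]
The matrix $S_w$ depends on $z$ but not on $v$. Jensen's inequality gives $0\preceq S_w\preceq I$ and
\begin{equation}\label{eq:quad}
\mathcal I_w(v,0)\le\EE[(\omega^\top\hat y_w)^2\,|\,v]=\EE[\omega^\top S_w\omega\,|\,v].
\end{equation}
For fixed $z$, write $\mathrm{MI}$ for mutual information in nats. Pinsker's inequality and the independence of the $y_t$ give
\[
\tr S_w\le2\sum_t\mathrm{MI}(y_t;Y_w)\le2\,\mathrm{MI}(y;Y_w)\le2q' .
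\]

\paragraph{Step 4: The maximum over entry states.} In this step all expectations are conditional on $z$. Because the sites are distinct, the signs $v_{i_t}$ are independent, with probabilities $\frac12(1+pv_{i_t}z_t)$. So the $\omega_t$ are independent, have mean one, and lie in $[0,(1-p)^{-1}]$. Put $X=\omega-\one$ and $\varsigma=(1-p)^{-2}$. Hoeffding's lemma gives $\EE e^{u^\top X}\le e^{\varsigma\|u\|^2/2}$ for all $u$.

Let $m_w=(I-S_w)\one$. Since $\|m_w\|^2\le\one^\top(I-S_w)\one=n-\one^\top S_w\one$,
\begin{equation}\label{eq:split}
\omega^\top S_w\omega\le n+2\cdot\one^\top X+\big(-\|m_w\|^2-2m_w^\top X\big)+X^\top S_wX .
\end{equation}
The second term has mean zero. For the third, the bound on the moment generating function gives
\[
\EE\exp\Big(\frac{-\|m_w\|^2-2m_w^\top X}{2\varsigma}\Big)\le1 .
\]
For the fourth, introduce an independent standard Gaussian vector $U$. Then
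\[
\EE\exp\Big(\frac{X^\top S_wX}{4\varsigma}\Big)=\EE\exp\Big(\frac{U^\top S_w^{1/2}X}{\sqrt{2\varsigma}}\Big)\le\EE e^{U^\top S_wU/4}=\det(I-S_w/2)^{-1/2}\le e^{\tr S_w/2}\le e^{q'} .
\]
Now use $\EE\max_wT_w\le a\log\sum_w\EE e^{T_w/a}$, valid for any $a>0$, over the at most $e^{q'}$ entry states. The expected maxima of the third and fourth terms in \eqref{eq:split} are at most $2\varsigma q'$ and $8\varsigma q'$. Averaging over $z$ and using \eqref{eq:quad}, we conclude that
\[
\EE_v\max_w\mathcal I_w(v,0)\le n+10\varsigma q' .
\]

\paragraph{Step 5: The risk bound.} Together with \eqref{eq:chain} and \eqref{eq:zero}, this gives $\EE_v\mathcal I(v,\vartheta)\le N+\calO_p(Nq/J)$ for every admissible $\vartheta$. For each $v$, apply \eqref{eq:vt} to the scalar parameter $\vartheta$ with $\delta_0=(1-p)J^{-3}$. The prior term is $10\varsigma J^6\le10\varsigma N/J$. By Jensen's inequality over $v$, the Bayes risk is at least $(N+\calO_p(Nq/J))^{-1}$. This holds for every seed and path of sites, hence also after averaging over them. The supremum of the risk is at least the Bayes risk. \qed

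\end{document}
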